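# Mining top-*K* frequent itemsets from data streams with error bounded by temporal variation

Claude

*Autonomous unpublished manuscript*

**Abstract** Stream algorithms for frequent itemsets come in two kinds. Those that tolerate any arrival order have an error governed by the size of the counts. Those that do better assume a random order. We show that the error need only depend on how unevenly the counts grow. We measure this by the *variation* $V$ of the stream. It never exceeds three times the second frequency moment, and for independent data it is nearly linear in the stream length. On every stream fixed in advance, our randomized one-pass algorithm uses $m\cdot\mathrm{polylog}$ words. With high probability it returns at most $3m$ itemsets, including each one whose count exceeds the $(m+1)$-th largest by more than $O(\sqrt{V/m})+\mathrm{polylog}$. It identifies the top $K\le m$ exactly if the gap below them exceeds this error plus a constant times the square root of the variation of each competing itemset. It needs no support threshold and no description of the source. The same memory serves all sliding windows, with the window length chosen at query time. Lower bounds for single-item streams show that the dependence on $V$ is optimal up to polylogarithmic factors, and that the extra condition cannot be dropped in one pass.

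**Keywords** Data stream · Top-*K* frequent itemset mining · Heavy hitters · Data dependence · Sliding window · Probabilistic algorithm

## 1. Introduction

A transaction stream is usually too long to store, so its frequent patterns must be found from a small summary. An $l$-itemset is a set of $l$ items, and its count is the number of transactions that contain it. The classical task is the following.

**Problem A:** Given a support threshold, report the itemsets that exceed it.

Wong and Fu (2006) observed that users seldom know a good threshold, and studied a different task.

**Problem B:** Given $K$ and $L$, report the $K$ most frequent $l$-itemsets for each $l\le L$.

They gave two algorithms. Their Chernoff-based algorithm chooses its own error parameter, but its analysis assumes independent transactions and does not extend to sliding windows. Their version of Lossy Counting (Manku and Motwani, 2002) allows any order, but needs an error parameter from the user. Dependent data was handled by sampling or heuristics, and the effect of arrival order was studied experimentally.

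The same division runs through the best known bounds. For arbitrary order, $m$ counters give error about $\sqrt{F_2/m}$, where $F_2$ is the sum of the squared counts (Charikar et al., 2002). For $n$ single items in random order, they detect counts as small as about $\sqrt{n/m}$ (Demaine et al., 2002). The second bound can be far smaller, but it says nothing about a stream that is only partly random. We show that both are cases of one bound that holds for every stream.

Our contributions are as follows. All streams are chosen independently of the algorithm's coins. "Polylogarithmic" means polynomial in $l$ and in the logarithms of the stream length, the number of items and the inverse failure probability.

(1) We define the variation $V$ of a stream. The largest count can be estimated within $O(\sqrt V)$, plus a polylogarithmic term, in polylogarithmic memory (Theorem 1).

(2) We give an algorithm for Problem B that finds all candidates with $V$ in place of $F_2$. Its estimates are upper bounds for every arrival order, with high probability. It is exact under the gap condition stated in the abstract (Theorem 2).

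(3) Suppose that transactions are identically distributed, that their dependence has range $\kappa$, and that each contains at most $C$ itemsets. Once the stream is long enough to resolve the support gap $\Delta$ at rank $K$, memory $K+\kappa C/(n\Delta^2)$ suffices up to polylogarithmic factors (Theorem 3).

(4) For single-item streams, the dependence on $V$ is optimal up to polylogarithmic factors for every $\kappa$ (Theorem 4). The variation of individual competitors cannot be ignored in one pass (Theorem 5).

(5) The upper bounds hold for all sliding windows at once. Only the variation inside the queried window matters (Theorem 6).

## 2. Variation versus second moment

Each size $l$ is treated separately, so from now on "itemset" means $l$-itemset. An *occurrence* is a pair consisting of a transaction and an itemset contained in it. A *window* $J=(u,v]$ consists of transactions $u+1,\dots,v$. When $J$ is omitted, it is the whole stream read so far. We use the following symbols.

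| Symbol | Meaning |
|---|---|
| $n$, $d$ | a bound on the stream length, and the number of items ($d\ge2$) |
| $C$ | $\binom{\tau}{l}$, where $\tau$ is the largest transaction size |
| $N$ | $nd^l$, a bound on the number of occurrences |
| $\delta$ | the failure probability, at most $1/2$ |
| $\lambda$ | $\lceil c_0\log(N/\delta)\rceil$, for a large absolute constant $c_0$ |
| $f_X(J)$ | the count of $X$ in $J$ |
| $f_{(k)}(J)$ | the $k$-th largest count, or $0$ if there is none |
| $F_2^{(m)}$ | the sum of the squared counts, omitting the $m$ largest |

A word has $O(\lambda)$ bits. All constants $c_i$ are absolute.

**Definition 1.** For an interval $I\subseteq J$, let $D_X(I)=f_X(I)-f_X(J)|I|/|J|$. The *variation* of $X$ in $J$ is
$$V_X(J)=f_X(J)+\max\sum_i D_X(I_i)^2,$$
where the maximum is over all families of disjoint subintervals $I_i$ of $J$. Let $V=\sum_XV_X$, and let $V^{(m)}$ be the same sum with its $m$ largest terms omitted.

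The variation is small when $X$ arrives at a steady rate, and large when it arrives in bursts. No probability enters the definition.

In any disjoint family, the positive deviations sum to at most $f_X$, and so do the absolute values of the negative ones. Hence
$$f_X\le V_X\le 3f_X^2,\qquad V^{(m)}\le 3F_2^{(m)}. \tag{1}$$
For independent transactions, Lemma 3 gives $V=O(\lambda Cn)$.

The table compares the margin by which an itemset must stand out in order to be found with $m$ counters. Polylogarithmic factors and terms are ignored.

| Method | Arrival order | Margin |
|---|---|---|
| Lossy Counting | any | $Cn/m$ |
| CountSketch | any | $\sqrt{F_2^{(m)}/m}$ |
| Demaine et al. (single items) | random | $\sqrt{n/m}$ |
| This paper | any | $\sqrt{V^{(m)}/m}$ |

For example, let $g$ items have support about $1/g$ each, and let one of them lead by ten percent. The first two bounds require $m=\Omega(g)$, however long the stream is. Under dependence of range $\kappa$, ours requires about $1+\kappa g^2/n$. This is constant once $n\ge\kappa g^2$.

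## 3. The leaky-stack algorithm

This section estimates the largest count in a fixed group $\mathcal G$ of itemsets. Occurrences of other itemsets are ignored.

Imagine one stack for each itemset, on which its occurrences are pushed. A *leak* pops the top of every nonempty stack. The *backlog* $Q$ is the total size of the stacks. We leak whenever the backlog is large. The number $\Theta$ of leaks must then keep up with the most frequent itemset. Itemsets that arrive steadily at a lower rate build up little backlog, however many of them there are. We will show that $\Theta$ can run ahead of the largest count only at the expense of variation.

The stacks cannot be stored, so we *mark* each occurrence independently with probability $q\le1/2$. A marked occurrence that is still on its stack is kept as a token $(X,h)$. Here $h-1$ is the number of occurrences above it.

We leak when the number of tokens exceeds a noisy capacity. Number the occurrences $o=1,2,\dots$ in processing order. Give each dyadic subinterval $I$ of $[1,2^{\lambda-1}]$ an independent integer $\xi_I$, with $\Pr[\xi_I=z]$ proportional to $e^{-|z|/\lambda}$. Put
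$$M=8\lambda^2,\qquad \mathrm{cap}(o)=M+\sum_{I\ni o}\xi_I .$$
The sum has $\lambda$ terms, and only these need to be stored.

**Algorithm 1** Leaky stacks with rate $q$

```
1: Θ ← 0, P ← ∅
2: for each occurrence o, of an itemset X in G, do
3:    add 1 to h in every token (X, h) of P
4:    with probability q, insert a token (X, 1) into P
5:    while |P| > cap(o) do
6:       Θ ← Θ + 1
7:       subtract 1 from h in every token, and delete tokens with h = 0
8:    end while
9: end for
10: output on demand: Θ + B, where b = M/(44q) and B = 847b
```

The algorithm aborts if a capacity falls outside $(M/2,3M/2)$, or if a noise value exceeds $M$ in absolute value. After aborting it outputs $\infty$.

### 3.1. Analysis

The marks determine the leaks, and the leaks determine which marks survive. The tokens are therefore not a Bernoulli sample of the backlog. The first lemma shows that they behave almost like one.

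**Lemma 1.** *Except with probability $O(N^22^{-\lambda})$, Algorithm 1 does not abort and satisfies:*

*(a) $Q\ge b$ just before every leak;*

*(b) $Q\le B$ at the end of every transaction.*

**Proof:** We have
$$\mathbb E\,e^{|\xi_I|/(2\lambda)}=\frac{\tanh(1/(2\lambda))}{\tanh(1/(4\lambda))}\le2.$$
By Markov's inequality, $\Pr[|\mathrm{cap}(o)-M|\ge M/2]\le2\cdot2^\lambda e^{-2\lambda}\le 2e^{-\lambda}$. Likewise $\Pr[|\xi_I|>M]\le2e^{-4\lambda}$. So an abort has probability $O(N2^{-\lambda})$. We now analyze the process without the abort rule.

Let *check* $(o,i)$ be the evaluation of line 5 after occurrence $o$ and after $i$ leaks of that loop. Fix a check and a value $Q$. Let $\pi(z)$ be the probability that this check is reached with backlog $Q$ and with $z$ tokens.

Take an outcome counted by $\pi(z)$, and an unmarked occurrence $a$ that is on a stack at the check. Modify the outcome in two ways. First, mark $a$. Second, split $[a,2^{\lambda-1}]$ into at most $\lambda$ dyadic intervals in a fixed way, and add $1$ to the noise of each.

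Checks before the arrival of $a$ are unaffected. Popped occurrences never return, so $a$ was on its stack at every check from its arrival up to the fixed one. At each of these checks, both $|P|$ and the capacity rise by one. By induction, all decisions up to the fixed check are unchanged. The new outcome is therefore counted by $\pi(z+1)$.

The modification can be reversed for any marked occurrence on the stacks. It is thus a bijection between pairs (outcome, unmarked stacked occurrence) at $z$ and pairs (outcome, marked stacked occurrence) at $z+1$. It multiplies probabilities by $q/(1-q)\in[q,2q]$ and by a factor in $[e^{-1},e]$. Hence
$$e^{-1}q(Q-z)\,\pi(z)\le(z+1)\,\pi(z+1)\le2eq(Q-z)\,\pi(z).$$

Since $2e/11<1/2$, we get $\pi(z+1)\le\pi(z)/2$ when $z+1\ge11qQ$. When $z+1\le qQ/11$, we have $Q-z\ge Q/2$, and so $\pi(z)\le\pi(z+1)/2$. Sum these geometric tails, and then sum over $Q$. The probability that the check is reached and violates
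$$qQ/11-\lambda-1\le|P|\le11qQ+\lambda+1 \tag{2}$$
is at most $2\cdot2^{-\lambda}$.

Without an abort, every leak pops an occurrence. So only the $N(N+1)$ checks with $o,i\le N$ matter, and a union bound gives (2) at all of them.

Finally, $\lambda+1\le M/4$. Before a leak we have $|P|>M/2$, so (2) gives $Q\ge M/(44q)=b$. When a loop ends we have $|P|<3M/2$, so (2) gives $Q\le77M/(4q)=B$. □

The next lemma is deterministic, and it is the step at which variation replaces the second moment. We prove it for an arbitrary window, for use in Section 7. Let $\Theta(t)$ be the number of leaks up to the end of transaction $t$.

**Lemma 2.** *Suppose that (a) and (b) hold. For $J=(u,v]$, let*
$$F=\max_{X\in\mathcal G}f_X(J),\qquad \theta=F/|J|,\qquad W=\sum_{X\in\mathcal G}V_X(J).$$

*(i) $\Theta(v)-\Theta(u)+B\ge F$.*

*(ii) If $b\ge\sqrt W$, then $|\Theta(t)-\Theta(u)-\theta(t-u)|\le c_1b$ for all $u\le t\le v$.*

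**Proof:** An occurrence of $X$ in $(u,t]$ has either been popped by time $t$ or is still on its stack. Each leak pops at most one occurrence of $X$. Thus $f_X((u,t])\le\Theta(t)-\Theta(u)+B$, which gives (i). A most frequent $X$ satisfies $f_X((u,t])\ge\theta(t-u)-\sqrt W$, which gives the lower bound in (ii).

For the upper bound, number the leaks made during $J$ as $1,2,\dots$. Let leak $i$ take place in transaction $t_i$. Let "leak 0" stand for the end of transaction $u$, with $t_0=u$. Put
$$y_i=i-\theta(t_i-u),\qquad E=\lfloor\max_iy_i\rfloor .$$
Then $\Theta(t)-\Theta(u)-\theta(t-u)<E+1$ for all $t\in[u,v]$, so it suffices to bound $E$.

For $1\le k\le E$, let $i_k$ be the first index with $y_{i_k}\ge k$. Since $y_0=0$ and $y_{i+1}\le y_i+1$, these indices are strictly increasing.

Fix $X\in\mathcal G$. Let $g_X$ be the height of its stack at leak 0, and let $h_k$ be the height just before leak $i_k$. We claim that
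$$\sum_{k=1}^Eh_k\le18V_X(J)+34g_X^2. \tag{3}$$

*Step 1: a high stack gives a large deviation.* Consider $k$ with $h_k\ge1$. Let $j=j(k)$ be the last leak in $[1,i_k)$ that leaves the stack empty, or $j=0$ if there is none. Put $\gamma_k=g_X$ if $j=0$, and $\gamma_k=0$ otherwise. Let $a_k$ count the occurrences of $X$ processed between leaks $j$ and $i_k$. Every leak strictly between these two pops the stack, so
$$h_k=a_k+\gamma_k-(i_k-j-1). \tag{4}$$

Let $I_k=(t_j,t_{i_k}]$. Since $X$ occurs at most once in transaction $t_j$, we have $a_k\le f_X(I_k)+1$. Also $i_k-j=y_{i_k}-y_j+\theta|I_k|$ and $\theta\ge f_X(J)/|J|$. Therefore
$$h_k+(y_{i_k}-y_j)\le D_X(I_k)+\gamma_k+2 .$$

Let $r_k\ge1$ be the number of indices $k'\le k$ with $i_{k'}>j$. Then $j<i_{k-r_k+1}$, so $y_j<k-r_k+1$ and $y_{i_k}-y_j>r_k-1$. The weight $w_k=h_k+r_k-1$ thus satisfies
$$\max(h_k,r_k)\le w_k<D_X(I_k)+\gamma_k+2. \tag{5}$$

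*Step 2: selecting disjoint intervals.* Among the indices with $h_k\ge1$, repeatedly select a remaining $k$ of largest weight. Delete every remaining $k'$ with $|k'-k|<w_k$, including $k$ itself. The heights deleted in this round sum to at most $2w_k^2$.

Two selected indices $k'<k$ satisfy $k-k'\ge\max(w_k,w_{k'})\ge r_k$, and hence $i_{k'}\le j(k)$. Three facts follow for the selected indices:

- the intervals $I_k$ are disjoint;
- the numbers $a_k$ count distinct occurrences in $J$;
- at most one index has $j(k)=0$.

*Step 3: summing.* If $w_k\ge4$, then (5) gives $w_k<2(D_X(I_k)+\gamma_k)$. So $2w_k^2\le16D_X(I_k)^2+16\gamma_k^2$. If $w_k\le3$, then $2w_k^2\le18\le18(a_k+\gamma_k)$, because (4) forces $a_k+\gamma_k\ge1$. Summing over the selected indices proves (3).

Now sum (3) over $X\in\mathcal G$. By (a), the left side is at least $bE$. By (b), $\sum_Xg_X^2\le B^2$. Hence $bE\le18W+34B^2$. With $W\le b^2$, $B=847b$ and $b\ge1$, this gives $E+1=O(b)$. □

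We remove the parameter $q$ by running Algorithm 1 for each $q=2^{-1},\dots,2^{-\lambda}$. Let $U$ be the smallest of the outputs. We call this collection of runs a *cell*.

**Theorem 1.** *Fix a stream and a group $\mathcal G$. Except with probability $O(\lambda N^22^{-\lambda})$, at all times*
$$F\le U\le F+c_2\bigl(\sqrt W+\lambda^2\bigr),$$
*where $F$ is the largest count in $\mathcal G$ and $W$ is the total variation of $\mathcal G$.*

**Proof:** Apply Lemma 1 to all $\lambda$ runs. By Lemma 2(i), every output is at least $F$. The values of $b$ double from $M/22$ to more than $2N$, and $\sqrt W\le2N$ by (1). So some run has $\sqrt W\le b\le\max(2\sqrt W,M/22)$. By Lemma 2(ii), its output is at most $F+c_1b+B$. □

### 3.2. Memory consumption

A run stores at most $3M/2+1$ tokens and $\lambda$ noise values. A cell therefore occupies $O(\lambda^3)$ words, whatever the size of $\mathcal G$. A run makes at most as many leaks as there are occurrences. So a cell takes $O(\lambda^3)$ amortized word operations per occurrence, apart from drawing its random numbers.

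### 3.3. Discussion

Algorithm 1 combines the two devices that Wong and Fu used separately: sampling, and the simultaneous decrements of Lossy Counting. No batch size or decrement rate is prescribed. The rate settles at that of the most frequent itemset.

The noise prevents a marked occurrence from reliably triggering the leak that removes it. The proof of Lemma 1 is short because it only alters an occurrence that is still present. Such an occurrence shifts the token count by a single step function, which the dyadic noise can absorb.

## 4. The top-*K* algorithm

We arrange cells in a hashed table. The user supplies $K$ and a memory budget $m\ge K$. We may assume $m\le d^l$, since otherwise exact counters fit in the budget.

Encode each itemset as a string of $l\lceil\log_2d\rceil\le\lambda$ bits. A *prefix* is an initial part of such a code, and we identify it with the set of itemsets that extend it.

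For each prefix length we keep $\lambda$ independent rows of $8m$ cells. Each row has a pairwise independent hash function from the prefixes of that length to its cells. The group of a cell consists of the itemsets whose prefix hashes to it. The estimate $\hat f_P$ of a prefix $P$ is the smallest output among its $\lambda$ cells. For a complete code we write $\hat f_X$.

**Algorithm 2** Top-$K$ itemsets

```
1: for each occurrence do
2:    pass it to its cell in every row, for every prefix length
3: end for
4: on demand:
5:    pool ← {empty prefix}, U* ← 0
6:    for each prefix length do
7:       replace the prefixes in the pool by their one-bit extensions
8:       keep the 3m with the largest estimates and discard the rest
9:       U* ← the maximum of U* and the discarded estimates
10:   end for
11:   output the pool, U*, and the K pool members with the largest estimates
```

The table has $O(m\lambda^2)$ cells, so it occupies $O(m\lambda^5)$ words. An occurrence takes amortized time $\lambda^{O(1)}$, and a query takes time $m\lambda^{O(1)}$. Define
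$$\epsilon=2c_2\Bigl(\sqrt{V^{(m)}/m}+\lambda^2\Bigr).$$
This quantity is not an input to the algorithm.

**Theorem 2.** *For every stream fixed in advance, with probability at least $1-\delta$, the following hold at all times.*

*(1) Every itemset satisfies $f_X\le\hat f_X\le\max(f_X,f_{(m+1)})+\epsilon+c_2\sqrt{V_X}$.*

*(2) Every itemset outside the pool has count at most $U^*$, and $U^*\le f_{(m+1)}+\epsilon$.*

*(3) Let $\mathcal T$ be a set of $K$ most frequent itemsets. If*
$$f_{(K)}-f_{(K+1)}>\epsilon+c_2\max_{X\notin\mathcal T}\sqrt{V_X},$$
*then the $K$ itemsets returned are exactly $\mathcal T$.*

**Proof:** The cells use coins independent of the hash functions. For large $c_0$, Theorem 1 therefore holds in all cells except with probability $\delta/2$.

For a prefix $P$, put $f_P=\max_{X\in P}f_X$ and $V_P=\sum_{X\in P}V_X$. Every cell of $P$ outputs at least $f_P$, so $\hat f_P\ge f_P$.

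Fix a time. Call a prefix *heavy* if it contains one of the $m$ most frequent itemsets or one of the $m$ itemsets of largest variation. Each length has at most $2m$ heavy prefixes. The other prefixes of that length have $f_P\le f_{(m+1)}$, and their variations sum to at most $V^{(m)}$.

Fix $P$ and a row. A heavy prefix other than $P$ shares its cell with probability at most $1/4$. By Markov's inequality, the non-heavy prefixes other than $P$ bring variation above $V^{(m)}/m$ to that cell with probability at most $1/8$. If neither event happens in some row, Theorem 1 gives
$$\hat f_P\le\max(f_P,f_{(m+1)})+c_2\sqrt{V_P}+\epsilon/2. \tag{6}$$
So (6) fails with probability at most $2^{-\lambda}$. There are at most $\lambda N$ pairs of a prefix and a time, so (6) holds for all of them except with probability $\delta/2$. This proves (1).

At most $m$ non-heavy prefixes of a given length have $V_P>V^{(m)}/m$. By (6), the remaining non-heavy prefixes have $\hat f_P\le f_{(m+1)}+\epsilon$. Thus at most $3m$ prefixes of each length have a larger estimate, and line 8 discards none of them. Hence $U^*\le f_{(m+1)}+\epsilon$. An itemset outside the pool has a discarded prefix, so its count is at most $U^*$. This proves (2).

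Under the condition of (3), part (2) puts all of $\mathcal T$ in the pool. Its members have estimates at least $f_{(K)}$. By (1), all other estimates are smaller. □

By (1), part (2) has at most a constant times the margin of CountSketch on every stream, apart from the term $\lambda^2$. The one-pass estimates in part (1) contain the term $\sqrt{V_X}$, which CountSketch does not have. The two summaries can be run side by side.

If a second pass is available, we can count the pool exactly. This solves Problem B, including ties, whenever $f_{(K)}>f_{(m+1)}+\epsilon$. No condition on the individual $V_X$ is then needed. The answer can also be checked: it is correct if the $K$-th largest exact count in the pool exceeds $U^*$.

## 5. Independent and dependent data

Theorem 2 makes no assumption on the source. To apply it to a particular source, we only have to bound the variation.

**Definition 2.** A source has *dependence of range $\kappa$* if all transactions have the same distribution and, for each residue modulo $\kappa$, the transactions with that index residue are mutually independent.

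Independent data has $\kappa=1$. The definition also covers independent segments of length $\kappa$ with equal marginals and arbitrary dependence inside each segment. Let $s(X)$ be the probability that a transaction contains $X$, and let $s_k$ be the $k$-th largest of these supports. Write $G_X(I)=f_X(I)-s(X)|I|$.

**Lemma 3.** *Under dependence of range $\kappa$, with probability at least $1-\delta$, all itemsets $X$ and windows $J$ satisfy*
$$G_X(J)^2\le8\kappa\lambda\bigl(f_X(J)+s(X)|J|\bigr),\qquad V_X(J)\le33\kappa\lambda\bigl(f_X(J)+s(X)|J|\bigr).$$
*In particular, $V(J)\le66\kappa\lambda C|J|$.*

**Proof:** Fix $X$, a window and a residue class. Let $x$ be the count of $X$ on that part of the stream, and let $\mu$ be its mean. By Bernstein's inequality, $|x-\mu|\le\sqrt{2\lambda\mu}+\lambda$ except with probability $2e^{-\lambda}$.

If $|x-\mu|\le2\lambda$, then $(x-\mu)^2\le2\lambda(x+\mu)$. Otherwise $(x-\mu)^2\le8\lambda\mu$. A union bound over at most $d^ln^3$ choices, followed by Cauchy–Schwarz over the $\kappa$ classes, gives the first claim.

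We have $D_X(I)=G_X(I)-G_X(J)|I|/|J|$. So every disjoint family satisfies
$$\sum_iD_X(I_i)^2\le2\sum_iG_X(I_i)^2+2G_X(J)^2. \tag{7}$$
The first claim bounds this by $32\kappa\lambda(f_X(J)+s(X)|J|)$, which gives the second. For the last claim, use $\sum_Xf_X(J)\le C|J|$ and $\sum_Xs(X)\le C$. □

The lemma also holds with $\kappa=1$ for a fixed database in random order, since the same tail bound holds for sampling without replacement (Hoeffding, 1963).

**Theorem 3.** *Let the source have dependence of range $\kappa$, and let $\Delta=s_K-s_{K+1}>0$. Suppose that*
$$n\ge c_3\Bigl(\frac{\kappa\lambda s_K}{\Delta^2}+\frac{\lambda^2}{\Delta}\Bigr),\qquad m\ge K+\frac{c_3\kappa\lambda C}{n\Delta^2}.$$
*After $n$ transactions, Algorithm 2 returns the $K$ itemsets of highest support with probability at least $1-2\delta$.*

**Proof:** For the whole stream, Lemma 3 gives $|G_X|\le8\kappa\lambda+4\sqrt{\kappa\lambda s(X)n}$. Since $\Delta\le s_K$, for large $c_3$ this is at most $(\Delta n/4)\max(1,s(X)/s_K)$.

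The top $K$ itemsets therefore have counts at least $(s_K-\Delta/4)n$. All others have counts at most $(s_{K+1}+\Delta/4)n$. So the gap in counts is at least $\Delta n/2$.

For $X$ outside the top $K$, Lemma 3 gives $V_X\le66\kappa\lambda s_Kn\le66(\Delta n)^2/c_3$. It also gives $V/m\le66(\Delta n)^2/c_3$. Finally $\lambda^2\le\Delta n/c_3$. For large $c_3$, Theorem 2(3) applies. □

Wong and Fu state a memory bound of order $C/s_K$ for constant $\delta$, under independence. The bound in Theorem 3 decreases as the stream grows. Up to polylogarithmic factors, it reaches $K$ once $n\ge\kappa C/\Delta^2$.

For dependence of unbounded range, second moments are enough to control the pool.

**Lemma 4.** *Let $n\ge2$ and $\kappa\ge1$. Suppose that the transactions are identically distributed and that $\mathbb E\,G_X(I)^2\le\kappa s(X)|I|$ for all $X$ and $I$. Then $\mathbb E\,V=O(\kappa Cn\log^2n)$.*

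**Proof:** Every interval is a disjoint union of $O(\log n)$ dyadic intervals, and disjoint intervals use distinct pieces. By Cauchy–Schwarz, the right side of (7) is at most $O(\log n)\sum_IG_X(I)^2$, where $I$ ranges over the dyadic intervals in the stream. Each of the $O(\log n)$ levels contributes at most $\kappa s(X)n$ in expectation. Now sum over $X$ and add $\sum_Xf_X\le Cn$. □

The hypothesis holds for every stationary source in which the absolute autocorrelations of each itemset sum to at most $\kappa$ over all integer lags. This includes hidden Markov sources with a finite, irreducible and aperiodic hidden chain in its stationary state. The algorithm does not need to know $\kappa$.

## 6. Lower bounds

We use the needle theorem of Braverman et al. (2024, Theorem 1.9), which sharpens a result of Lovett and Zhang (2023). It concerns $n'$ samples from a domain of size at least $100n'$. In one case the samples are independent and uniform. In the other, a uniformly random element is chosen as the needle, and each sample independently equals the needle with probability $p$ and is uniform otherwise. An $r$-pass algorithm that distinguishes the cases with sufficiently high constant probability needs $\Omega(1/(rp^2n'))$ bits.

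**Theorem 4.** *There is a constant $\delta_0>0$ with the following property. Take integers $a,\kappa\ge1$ and $g\ge2/\delta_0$, and let $n$ be a multiple of $\kappa$. Put $\Delta=1/(a(g+1)+1)$ and $s=a\Delta$. There is a family of single-item sources with dependence of range $\kappa$, in each of which the top support is at most $3s$ and leads by at least $\Delta$. Any $r$-pass algorithm that finds the top item from $n$ transactions, with error probability at most $\delta_0$ on each source, needs*
$$\Omega\Bigl(\frac{\kappa}{rn\Delta^2}\Bigr)-O\bigl(\log(n/\Delta)\bigr)\ \text{bits}.$$

**Proof:** Source 0 draws item 0 with probability $s+\Delta$, and each of the items $1,\dots,g$ with probability $s$. For $1\le i\le g$, source $i$ draws item $i$ with probability $2\Delta$, and otherwise draws from source 0. Every draw is repeated $\kappa$ times. In source $i$, item $i$ leads by at least $\Delta$, and this also holds for $i=0$.

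Take a needle instance with $n'=n/\kappa$ and $p=2\Delta$, whose domain size is a multiple of $1/\Delta$. Reduce each sample modulo $1/\Delta$. Map $a+1$ residues to item 0, and $a$ residues to each other item. Repeat each result $\kappa$ times.

The uniform case becomes source 0. The needle case becomes a source $i\ge1$, unless the needle maps to item 0. That has probability $s+\Delta\le\delta_0$. So testing whether the answer is item 0 distinguishes the two cases with error at most $2\delta_0$. The reduction uses $O(\log(n/\Delta))$ extra bits. □

This matches Theorem 3 for single items, up to polylogarithmic factors.

It also shows that variation is the right quantity in Theorem 2. When $n$ meets the condition of Theorem 3, these streams have $V\le66\kappa\lambda n$ and a lead of at least $\eta=\Delta n/2$, with high probability. The main term of the lower bound is then $\Omega(V/(r\lambda\eta^2))$. One further pass turns a pool into an exact answer. So the margin $\sqrt{V/m}$ cannot be improved in general by more than polylogarithmic factors, for any $\kappa$.

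The factor $C$ in Theorem 3 is also needed, at least for constant $l$ and very small gaps. Dagan and Shamir (2018, Theorem 4) consider the distributions $2^{-d}(1+\rho\prod_{i\in X}x_i)$ on $\{-1,1\}^d$, with $X$ ranging over the $C=\binom dl$ itemsets. For large $C$ and $\rho\le c\,C^{-3}/\sqrt{\log C}$, with $c$ a small constant, they show that identifying $X$ needs $\Omega(C/(rn\rho^2\log C))$ bits. Read $x$ as the transaction $\{i:x_i=1\}$. Then $X$ is the top itemset, with gap $2^{-l}\rho$.

**Theorem 5.** *For every $g\ge1$, there is a family of single-item streams of length $2g^2+9g$ in which the top item leads by at least $g$ and $V^{(2)}\le66g^2$. Finding the top item on this family in one pass, with probability at least $2/3$, needs $\Omega(g)$ bits.*

**Proof:** We reduce from the Index problem. Alice holds $x\in\{0,1\}^g$, Bob holds $i$, and Bob must learn $x_i$ from one message. This needs $\Omega(g)$ bits (Kremer et al., 1999).

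Alice lists item 0 and the items $2j-1+x_j$, for $1\le j\le g$. She repeats this list $2g$ times and sends the memory state. Bob appends $4g$ copies of item $2i$ and $3g$ copies of item 0.

Item 0 has count $5g$, and item $2i$ has count $4g+2gx_i$. Every other item that appears has count $2g$. So the top item reveals $x_i$.

Let $Y$ be one of these other items. On every prefix of the stream, its count is within $8$ of the proportional share. Thus $|D_Y(I)|\le16$ for every interval. Also $\sum_j|D_Y(I_j)|\le4g$ for every disjoint family. Hence $V_Y\le2g+64g$. There are at most $g$ such items, so $V^{(2)}\le66g^2$. □

On these streams, a large constant $m$ makes $\epsilon$ smaller than the lead once $g$ is large. So the terms $\sqrt{V_X}$ cannot be removed from Theorem 2(1) or 2(3).

## 7. Mining top-*K* itemsets in a sliding window

Lemma 2 already holds for every window $(u,v]$, whatever happened before it. To use it, we need an approximation of the old value $\Theta(u)$. Lemma 2(ii) says that $\Theta$ is nearly linear on the window in the run that matters. Two line segments therefore suffice.

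Each run divides time greedily into segments, starting at time 0. A segment that starts at time $x$ stores $x$, $\Theta(x)$ and the interval of slopes $\sigma$ such that
$$|\Theta(t)-\Theta(x)-\sigma(t-x)|\le2c_1b$$
for all its times $t$. If a new time $t$ would make this interval empty, the segment ends at $t-1$ and a new one starts at $t$. Only the last two segments are kept, which costs $O(1)$ words.

At time $v$, suppose that the window $(u,v]$ is queried. If $u$ lies in a stored segment, let $\hat\Theta(u)$ be the value at $u$ of one of its feasible lines. The run then outputs
$$\Theta(v)-\hat\Theta(u)+2c_1b+B .$$
Otherwise it outputs $\infty$. Cells and Algorithm 2 use these outputs as before.

**Theorem 6.** *With this change, Algorithm 2 still uses $O(m\lambda^5)$ words. For every stream fixed in advance, with probability at least $1-\delta$, the conclusions of Theorem 2 hold at all times and for all windows ending at the current time. Counts and variations are taken within the queried window, and $c_2$ is replaced by a larger absolute constant.*

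**Proof:** Assume (a) and (b) in all runs. A finite output is at least $\Theta(v)-\Theta(u)+B$, which is at least $F$ by Lemma 2(i).

Consider a run with $b\ge\sqrt W$, where $W$ is the variation of its group in the window. By Lemma 2(ii), a segment that starts in $[u,v]$ keeps the slope $\theta$ feasible through time $v$. So at most one segment starts in $[u,v]$, and $u$ lies in one of the last two segments. The output is at most
$$\Theta(v)-\Theta(u)+4c_1b+B\le F+5c_1b+B .$$

Choosing $b$ as before proves Theorem 1 for all windows. The proof of Theorem 2 now applies, with its union bound taken over at most $n^2$ windows in place of $n$ times. □

Theorem 3 also holds for a given window, with its length in place of $n$ and with $\lambda$ unchanged. Only the transactions inside the window need to satisfy Definition 2. A change of distribution before the window therefore does not affect the guarantee.

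## 8. Related work

Decrementing all counters at once goes back to Misra and Gries (1982). Manku and Motwani (2002) applied it to itemsets, and Wong and Fu (2006) to Problem B. Liberty et al. (2016) proved lower bounds for summaries of all itemset supports. For long transactions, a stored sample can be smaller than any of the counter-based summaries discussed here.

CountSketch (Charikar et al., 2002) gives the second-moment guarantee. Braverman et al. (2017) improved its logarithmic factors, and Braverman et al. (2018) treated sliding windows. Ben Basat et al. (2018) allow the interval to be chosen at query time, with error proportional to the window length. The errors of all these methods are bounded in terms of the counts or the window length, not their variation.

The closest results for random order are those of Demaine et al. (2002), who test groups of candidates in turn. Under independence, that approach gives memory of the same order as Theorem 3 (see also Dagan and Shamir, 2018). What is new here is that this order is reached by an algorithm with a guarantee for every stream. Braverman et al. (2020) and Velusamy and Yu (2025) use full or partial randomness of the order to improve logarithmic factors in the second-moment guarantee. Ben Basat et al. (2017) study randomized admission to a counter table.

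Several of our tools are borrowed.

- Sampling an occurrence and then counting is due to Gibbons and Matias (1998) and Estan and Varghese (2002). Gemulla et al. (2007) extended it to decrements.
- Lemma 2 was suggested by the bound of Kingman (1962) on the mean backlog of a queue. Our version is pathwise and allows adaptive service.
- The dyadic noise is the tree mechanism of Dwork et al. (2010) and Chan et al. (2011). Cohen et al. (2026) used it to protect samples against adaptive deletions. Lemma 1 applies their idea to deletions caused by the algorithm itself, with a direct proof.
- The hashed rows and prefix search follow Cormode and Muthukrishnan (2005), with maxima in place of sums.
- The segments of Section 7 follow the swing filter of Elmeleegy et al. (2009).

## 9. Conclusion

The memory needed to find frequent itemsets can be bounded by how unevenly their counts grow. One algorithm achieves this on every stream fixed in advance and on every sliding window, without a threshold or a model of the source. The known margins for arbitrary order and for random order both follow, up to polylogarithmic factors and terms, as do bounds for dependent data. Our results are theoretical. The constants and logarithmic factors are large, and we have not tried to optimize them.

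## References

Ben Basat, R., Einziger, G., Friedman, R., and Kassner, Y. 2017. Randomized admission policy for efficient top-k and frequency estimation. In *INFOCOM*.

Ben Basat, R., Friedman, R., and Shahout, R. 2018. Stream frequency over interval queries. arXiv:1804.10740.

Braverman, M., Garg, S., Li, Q., Wang, S., Woodruff, D.P., and Zhang, J. 2024. A new information complexity measure for multi-pass streaming with applications. In *STOC*. arXiv:2403.20283.

Braverman, M., Garg, S., and Woodruff, D.P. 2020. The coin problem with applications to data streams. In *FOCS*.

Braverman, V., Chestnut, S.R., Ivkin, N., Nelson, J., Wang, Z., and Woodruff, D.P. 2017. BPTree: an ℓ₂ heavy hitters algorithm using constant memory. In *PODS*.

Braverman, V., Grigorescu, E., Lang, H., Woodruff, D.P., and Zhou, S. 2018. Nearly optimal distinct elements and heavy hitters on sliding windows. In *APPROX*.

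Chan, T.-H.H., Shi, E., and Song, D. 2011. Private and continual release of statistics. *ACM Transactions on Information and System Security*, 14(3).

Charikar, M., Chen, K., and Farach-Colton, M. 2002. Finding frequent items in data streams. In *ICALP*.

Cohen, E., Gribelyuk, E., Nelson, J., and Stemmer, U. 2026. Adaptively robust resettable streaming. arXiv:2601.21989.

Cormode, G., and Muthukrishnan, S. 2005. An improved data stream summary: the count-min sketch and its applications. *Journal of Algorithms*, 55(1).

Dagan, Y., and Shamir, O. 2018. Detecting correlations with little memory and communication. In *COLT*. arXiv:1803.01420.

Demaine, E., López-Ortiz, A., and Munro, J.I. 2002. Frequency estimation of internet packet streams with limited space. In *ESA*.

Dwork, C., Naor, M., Pitassi, T., and Rothblum, G.N. 2010. Differential privacy under continual observation. In *STOC*.

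Elmeleegy, H., Elmagarmid, A.K., Cecchet, E., Aref, W.G., and Zwaenepoel, W. 2009. Online piece-wise linear approximation of numerical streams with precision guarantees. In *VLDB*.

Estan, C., and Varghese, G. 2002. New directions in traffic measurement and accounting. In *SIGCOMM*.

Gemulla, R., Lehner, W., and Haas, P.J. 2007. Maintaining Bernoulli samples over evolving multisets. In *PODS*.

Gibbons, P.B., and Matias, Y. 1998. New sampling-based summary statistics for improving approximate query answers. In *SIGMOD*.

Hoeffding, W. 1963. Probability inequalities for sums of bounded random variables. *Journal of the American Statistical Association*, 58.

Kingman, J.F.C. 1962. Some inequalities for the queue GI/G/1. *Biometrika*, 49.

Kremer, I., Nisan, N., and Ron, D. 1999. On randomized one-round communication complexity. *Computational Complexity*, 8(1).

Liberty, E., Mitzenmacher, M., Thaler, J., and Ullman, J. 2016. Space lower bounds for itemset frequency sketches. In *PODS*.

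Lovett, S., and Zhang, J. 2023. Streaming lower bounds and asymmetric set-disjointness. In *FOCS*.

Manku, G.S., and Motwani, R. 2002. Approximate frequency counts over data streams. In *VLDB*.

Misra, J., and Gries, D. 1982. Finding repeated elements. *Science of Computer Programming*, 2(2).

Velusamy, S., and Yu, H. 2025. Optimally detecting uniformly-distributed ℓ₂ heavy hitters in data streams. arXiv:2509.07286.

Wong, R.C.-W., and Fu, A.W.-C. 2006. Mining top-*K* frequent itemsets from data streams. *Data Mining and Knowledge Discovery*, 13:193–217.
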